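\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}

\begin{document}
\title{Cluster-Robust Inference without Tail Conditions\\ on the Cluster Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of Chiang, Sasaki and Wang for OLS with unignorably large clusters assumes attraction to a stable law of index $\alpha\in(1,2]$. We remove this assumption in two ways. First, a safeguarded subsampling method is asymptotically exact whenever OLS is consistent and the $t$-statistic has a continuous limit law. This covers Zipf's law, and it repairs their cluster score bootstrap, which we show to be inconsistent as defined. Second, under regularity conditions on the data within clusters, a size-preserving bootstrap is asymptotically exact for every distribution of cluster sizes, even if no limit law exists. For nonrandom sizes, we give a necessary and sufficient condition for the existence of valid intervals whose length has the order of the OLS error. The size-preserving bootstrap provides such intervals whenever they exist.
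\end{abstract}

\section{Introduction}

Regressions on grouped data are usually reported with cluster-robust (CR) standard errors. The groups are often cities, firms or states, and their sizes are very unequal. The normal approximation behind this practice needs every cluster to be negligible (Djogbenou, MacKinnon and Nielsen, 2019; Hansen and Lee, 2019).

Chiang, Sasaki and Wang (2025), henceforth CSW, present evidence that negligibility often fails in published work. They keep the OLS estimator and propose new critical values from a cluster score (CS) bootstrap. Their main result, Theorem 2, states that this bootstrap is valid when cluster scores and design matrices are attracted to stable laws with a common index $\alpha\in(1,2]$. This leaves out Zipf's law ($\alpha=1$), the benchmark for city sizes (Gabaix, 1999). It also leaves out heavier tails, heavy tails that are not regularly varying, and unequal sizes that are fixed rather than sampled.

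We show that valid inference from OLS is possible in all these cases. A correction is needed first: the CS bootstrap is not location invariant, and it can be inconsistent even with bounded cluster sizes (Proposition \ref{prop:fail}). We then prove three theorems.

Theorem \ref{thm:sub} gives the conclusion of CSW's theorem for a corrected procedure. It assumes only that OLS is consistent and that the continuous limit law to be estimated exists. No moment, tail index or convergence rate enters.

Theorem \ref{thm:sp} dispenses with the limit law and with consistency. It concerns a bootstrap that holds the observed sizes fixed and lets large clusters stand in for one another. Apart from regularity and rank conditions, it needs only
\begin{equation}\label{eq:size}
k+\nu\to\infty,\qquad\text{where}\quad k=\max\{j:N_j^2\ge j\},\qquad \nu=\sum_{g=1}^G N_g^2/N_1^2,
\end{equation}
and $N_1\ge\dots\ge N_G$ are the ordered sizes. The usual negligibility requirement corresponds to $\nu\to\infty$. The alternative $k\to\infty$ says that many clusters are large, and it allows one of them to hold almost the whole sample. I.i.d.\ sizes from any distribution satisfy \eqref{eq:size}.

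Theorem \ref{thm:nec} shows that \eqref{eq:size} is necessary, whatever method is used.

\medskip\noindent{\bf Relation to the Literature:}
Recent extensions of the stable-law approach, such as Egger, Ji and Wang (2026), also take the index to exceed one. An earlier version of CSW and Yomakou, Taamouti and Tsyawo (2026) handle more extreme sizes by weighting each cluster by $1/N_g$. This changes the estimator. It also changes the estimand when effects vary with cluster size, which Theorem \ref{thm:sp} permits. Kojevnikov and Song (2023) show that the variance cannot be estimated consistently if one cluster has a nonvanishing share and dependence is unrestricted. Theorem \ref{thm:sp} escapes their result because our model links the large clusters to one another.

Theorem \ref{thm:sub} builds on the subsampling argument of Politis and Romano (1994) and its heavy-tailed version in Romano and Wolf (1999). Politis, Romano and Wolf (2001) treat data-dependent subsample sizes. Bertail, Politis and Romano (1999) and Dong, Otsu and Taylor (2024) estimate unknown rates of a specified form. What we add is a rule that needs no form for the rate.

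Theorem \ref{thm:sp} uses two known ideas: stratified resampling (Bickel and Freedman, 1984), and learning the error law of a few influential groups from other groups (Conley and Taber, 2011), with rescaling for group size (Ferman and Pinto, 2019). On conditional bootstrap validity, see Cavaliere and Georgiev (2020). Limits made of a series and a Gaussian remainder are classical (Kallenberg, 1973), and Chen, Kiesel and Woody (2026) use them to study experiments with dominant units. To our knowledge, validity for arbitrary size distributions and the characterization \eqref{eq:size} are new. The necessity proof adapts Bahadur and Savage (1956).

\section{The Model}

Cluster $g\le G$ has $N_g\ge1$ observations, with regressor matrix $X_g$ and outcome vector $Y_g$. Write $N=\sum_gN_g$, $H_g=X_g'X_g$ and $C_g=X_g'Y_g$. For a fixed unit vector $r$, let
\begin{gather*}
\hat\theta=\Big(\sum_gH_g\Big)^{-1}\sum_gC_g,\qquad \hat\delta=r'\hat\theta,\qquad \hat S_g=C_g-H_g\hat\theta,\\
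\hat\sigma^2=\sum_g\Big\{r'\Big(\sum_hH_h\Big)^{-1}\hat S_g\Big\}^2,\qquad T_G=(\hat\delta-\delta)/\hat\sigma,
\end{gather*}
where $\delta=r'\theta$ is the parameter of interest. Singular matrices are inverted in the Moore--Penrose sense, and $x/0=0$. Limits are taken as $G\to\infty$.

Our first framework is random sampling of clusters.

\begin{assumption}\label{a:iid}
The clusters are i.i.d., $\hat\delta\pto\delta$, and $T_G$ converges in distribution to a law with a continuous CDF $J$.
\end{assumption}

The existence of $J$ is part of the conclusion of CSW's theorem, so no version of that theorem can do without it. Proposition \ref{prop:prim} gives primitive conditions.

In the second framework, the sizes $N_1\ge\dots\ge N_G$ are nonrandom and may change with $G$. Random sizes are covered by conditioning. The target is the observation-weighted coefficient
\[
\delta_G=r'\theta_G,\qquad \theta_G=\Big(\sum_g\E H_g\Big)^{-1}\sum_g\E C_g .
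\]
In the model of CSW, $\E[Y_g\mid X_g]=X_g\theta$, and then $\delta_G=\delta$.

\begin{assumption}\label{a:within}
The clusters are independent, and a cluster of size $n$ has a law $P_n$ that does not depend on $G$. For some unknown $\gamma\in\{1/2,1\}$ and vector $\beta$, the variables $A=H/n$ and $Z=(C-H\beta)/n^\gamma$ satisfy the following.
\begin{enumerate}[(i)]
\item The law of $(A,Z)$ under $P_n$ converges weakly to a law $P_\infty$, and $\|A\|^2+\|Z\|^2$ is uniformly integrable over $n$.
\item With $V=\Var_n(Z\mid A)$, the matrices $\E_nA$ and $\E_nV$ are positive definite for $1\le n\le\infty$. Under $P_\infty$, for almost every $A$, the conditional law of $u'Z$ is atomless for all $u$ with $u'Vu>0$.
\item If $\gamma=1/2$, then $\E_nZ=0$ for all $n$.
\end{enumerate}
\end{assumption}

The case $\gamma=1$ describes cluster-level shocks or random coefficients, the kind of dependence that motivates CSW. In this case the regression may be misspecified and its coefficients may vary with $n$. The case $\gamma=1/2$ describes weak dependence. Neither symmetry nor normality is imposed.

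\begin{assumption}\label{a:rank}
At least one of the following holds: (a) $A$ and $V$ are positive definite $P_\infty$-almost surely; (b) $N_1/N_j=O(1)$ for each fixed $j$; (c) $\nu\to\infty$.
\end{assumption}

This is a rank condition. Option (a) does not involve the sizes. Options (b) and (c) accommodate regressors that are constant within clusters, such as treatment dummies. By Lemma \ref{l:order}, (b) holds in probability for power laws of every index $\alpha>0$.

\section{Fragility of the Stable-Law Approach}

The CS bootstrap draws $b$ clusters with replacement, with counts $w_g$, where $b\to\infty$ and $b/G\to0$. With $\hat Q=G^{-1}\sum_gH_g$, it computes
\[
\hat\theta_b=\hat Q^{-1}\frac1b\sum_gw_gC_g,\qquad
\hat\sigma_b^2=\frac1{b^2}\sum_gw_g\{r'\hat Q^{-1}(C_g-H_g\hat\theta_b)\}^2,
\]
and takes critical values from the law of $r'(\hat\theta_b-\hat\theta)/\hat\sigma_b$. Two separate difficulties appear in the simple model
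\begin{equation}\label{eq:toy}
X_{gi}=1,\qquad Y_{gi}=\theta+\eta_g,\qquad \eta_g\text{ i.i.d. }\mathcal N(0,1),\text{ independent of the sizes.}
\end{equation}

\begin{proposition}[Two failures]\label{prop:fail}
Consider \eqref{eq:toy} with i.i.d.\ sizes.
\begin{enumerate}[(a)]
\item If $N_g$ is uniform on $\{1,2\}$, then $T_G\dto\mathcal N(0,1)$, but the CS bootstrap law converges in probability to $\mathcal N(0,1+\theta^2/10)$.
\item There is a size distribution with finite mean for which $T_G$ has no limit law.
\end{enumerate}
\end{proposition}

\noindent The proof is in Appendix \ref{pf:fail}.

The model in (a) satisfies CSW's assumption with $\alpha=2$, so their Theorem 2 is false as stated. Because $\hat Q$ is held fixed, fluctuations of $H_g\theta$ enter the bootstrap numerator but not its denominator. Their proof discards a factor $1+o_p(1)$ multiplying the estimator, and this is not negligible on the scale of the standard error. Recomputing the design matrix removes that problem. Part (b) is a limitation of the whole approach, since there is no limit law to estimate.

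\section{Inference without Tail Conditions}

\subsection{The Methods}

We write $P^*$ and $\E^*$ for exact resampling probabilities and expectations given the data.

\begin{algorithm}[Safeguarded subsampling]\label{alg:sub}
Choose an integer $\bar b\ge2$. Let $\mathcal B$ consist of $\bar b$ and the powers $2,4,8,\dots$ below it.
\begin{enumerate}[(i)]
\item For $b\in\mathcal B$, draw $b$ clusters without replacement. Compute $\hat\delta_b^*$ and $\hat\sigma_b^*$ from these clusters alone, and set $\hat L_b(t)=P^*\{(\hat\delta_b^*-\hat\delta)/\hat\sigma_b^*\le t\}$.
\item Let $\hat b$ be the largest $b\in\mathcal B$ such that
\begin{equation}\label{eq:guard}
P^*(0<\hat\sigma_b^*\le\hat\sigma\log b)\le1/\log b .
\end{equation}
The value $b=2$ always qualifies. Use the quantiles of $\hat L_{\hat b}$ as critical values for $T_G$.
\end{enumerate}
\end{algorithm}

Rule \eqref{eq:guard} checks in the data that centering at $\hat\delta$ instead of $\delta$ is harmless. Under Zipf's law, $\hat\sigma$ can be of order $1/\log G$, and $b/G\to0$ no longer guarantees this.

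\begin{algorithm}[Size-preserving bootstrap]\label{alg:sp}
Order the clusters by decreasing size, breaking ties by label, and compute $k$ from \eqref{eq:size}.
\begin{enumerate}[(i)]
\item Let clusters $1,\dots,k$ form the top stratum. Divide the others into strata of clusters with identical size. Let $\bar N_g$ be the mean cluster size in the stratum of $g$.
\item If $k^{-1}\sum_{g\le k}\|\hat S_g/N_g\|^2>k^{-1/4}$, set $\hat\gamma=1$ and let $\tilde\theta$ be least squares with weight $\bar N_g/N_g$ on cluster $g$. Otherwise set $\hat\gamma=1/2$ and $\tilde\theta=\hat\theta$.
\item Independently for each $g$, draw a donor $h=h(g)$ uniformly from the stratum of $g$, and set
\[
H_g^*=(N_g/N_h)H_h,\qquad S_g^*=(N_g/N_h)^{\hat\gamma}(C_h-H_h\tilde\theta).
\]
\item Let $\hat c(s)$ be the $s$-quantile under $P^*$ of
\[
\Delta^*=r'\Big(\sum_gH_g^*\Big)^{-1}\sum_g(S_g^*-\E^*S_g^*).
\]
For a level $a\in(0,1)$, report $CI_G=[\hat\delta-\hat c(1-a/2),\ \hat\delta-\hat c(a/2)]$.
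\end{enumerate}
\end{algorithm}

The choice of $k$ balances two needs. If some cluster is not negligible, \eqref{eq:size} gives it many donors, all of them large. At the same time there are at most $\sqrt k$ other strata, so centering within strata loses a vanishing share of the variance.

\subsection{Theoretical Properties}

\begin{theorem}[Validity whenever a limit law exists]\label{thm:sub}
Let Assumption \ref{a:iid} hold, $\bar b\to\infty$ and $\bar b/G\to0$. Then
\[
\sup_t|\hat L_{\hat b}(t)-J(t)|\pto0\qquad\text{and}\qquad P\{T_G\le\hat L_{\hat b}^{-1}(1-a)\}\to1-a
\]
for every $a\in(0,1)$. If $\bar b^2/G\to0$, the same holds for draws with replacement.
\end{theorem}

\begin{proposition}[Primitive conditions]\label{prop:prim}
Let the clusters be i.i.d.\ and put $S_g=C_g-H_g\theta$. Assumption \ref{a:iid} holds in each of the following cases.
\begin{enumerate}[(a)]
\item $\E S_g=0$, $Q=\E H_g$ is positive definite, and $r'Q^{-1}S_g$ is attracted to a nondegenerate stable law of index $\alpha\in(1,2]$. Also $\E\|H_g\|^{m_1}+\E\|S_g\|^{m_2}<\infty$ for some $m_1,m_2\in[1,2]$ with $1/m_1+1/m_2<1+1/\alpha$.
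\item (Zipf's law) $tP(N_g>t)\to c\in(0,\infty)$, $\E[S_g\mid N_g]=0$, and the conditional laws given size satisfy Assumption \ref{a:within} with $\gamma=1$.
\end{enumerate}
In case (a), Theorem \ref{thm:sub} also holds with $\bar b$ in place of $\hat b$.
\end{proposition}

\noindent The proofs are in Appendices \ref{pf:sub} and \ref{pf:prim}.

CSW's assumption allows any $m_1<\alpha$. It therefore implies (a) as soon as the score vector has a moment of some order above one. This is automatic with a single regressor, the case worked out in their proof.

The next result needs no limit law. Let $\tau_G=(\sum_gN_g^{2\gamma})^{1/2}/N$. The proof shows that this is the exact order of the OLS error.

\begin{theorem}[Validity for arbitrary sizes]\label{thm:sp}
Let Assumptions \ref{a:within} and \ref{a:rank} hold, and let $k+\nu\to\infty$. Then
\[
\sup_t|P^*(\Delta^*\le t)-P(\hat\delta-\delta_G\le t)|\pto0 .
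\]
Moreover, $P(\delta_G\in CI_G)\to1-a$, and $CI_G$ has length $O_p(\tau_G)$.
\end{theorem}

\begin{corollary}[Every size distribution]\label{cor}
Let the clusters be i.i.d., with conditional laws given size that satisfy Assumptions \ref{a:within} and \ref{a:rank}(a). Then, for every distribution of $N_g$,
\[
P(\delta_G\in CI_G\mid N_1,\dots,N_G)\pto1-a .
\]
The same holds if Assumption \ref{a:rank}(b) or (c) holds in probability in place of (a).
\end{corollary}

\noindent The proofs are in Appendix \ref{pf:sp}.

The corollary covers Proposition \ref{prop:fail}(b) and all power laws with $\alpha\le1$. For $\alpha\in(1,2)$ it gives correct coverage conditionally on the observed sizes, which is stronger than correct coverage on average over sizes.

\begin{theorem}[Necessity]\label{thm:nec}
Suppose that $k+\nu\not\to\infty$ and $a<1/2$. Let $I_G$ be any intervals with $\liminf P(\delta_G\in I_G)\ge1-a$ in every intercept-only model satisfying Assumptions \ref{a:within} and \ref{a:rank}(a). Then, in model \eqref{eq:toy}, for every $L>0$,
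\[
\limsup_{G\to\infty}P\{\mathrm{length}(I_G)>L\tau_G\}\ge1-2a .
\]
\end{theorem}

\noindent The proof is in Appendix \ref{pf:nec}.

Thus intervals that are valid and have length $O_p(\tau_G)$ in all models satisfying Assumptions \ref{a:within} and \ref{a:rank}(a) exist if and only if \eqref{eq:size} holds.

\begin{remark}[Scope]
The two frameworks are not nested. Assumption \ref{a:within} excludes normalized scores with infinite variance, and scores whose coordinates grow at different rates. Theorem \ref{thm:sub} covers such cases when Assumption \ref{a:iid} holds. The results are pointwise in the within-cluster laws. If $\gamma=1$ and $N_1/N$ does not vanish, OLS is inconsistent, and $CI_G$ has correct coverage but does not shrink. $\blacktriangle$
\end{remark}

\section{Summary}

Stable attraction with index above one is not needed for inference from OLS with large clusters. If OLS is consistent, any continuous limit law of the $t$-statistic can be estimated. If large clusters resemble one another after scaling, no limit law is needed, and condition \eqref{eq:size} determines when valid intervals of the natural length exist. Our results are asymptotic, and we have not studied finite-sample performance.

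\appendix
\section{Mathematical Proofs}

Both validity proofs end with the following standard fact.

\begin{lemma}\label{l:quant}
Let $R_G\dto F$ with $F$ continuous, and let random CDFs satisfy $\hat F(t)\pto F(t)$ for each $t$. Then both convergences of CDFs are uniform in $t$. For $s\in(0,1)$, $\hat F^{-1}(s)=O_p(1)$ and $P\{R_G\le\hat F^{-1}(s)\}\to s$, also with strict inequality.
\end{lemma}

\begin{proof}
Uniformity follows from monotonicity and a finite grid. For small $\eta>0$, choose $x_\pm$ with $F(x_\pm)=s\pm\eta$. Then $x_-<\hat F^{-1}(s)\le x_+$ with probability tending to one. Let $\eta\downarrow0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fail}}\label{pf:fail}

In both parts $\hat\theta\pto\theta$, and
\[
T_G=\sum_gN_g\eta_g\Big/\Big\{\sum_gN_g^2(\eta_g+\theta-\hat\theta)^2\Big\}^{1/2}.
\]
Given the sizes, the numerator is $\mathcal N(0,\sum_gN_g^2)$. By Chebyshev's inequality for the denominator, $T_G\dto\mathcal N(0,1)$ whenever $\max_gN_g^2/G\pto0$.

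(a) Here $C_g=N_g(\theta+\eta_g)$ has variance $\theta^2/4+5/2$, and $\hat Q\pto3/2$. The bootstrap central limit theorem for the mean (Bickel and Freedman, 1981, Theorem 2.1) shows that $\sqrt b\,\hat Q(\hat\theta_b-\hat\theta)$ has conditional limit $\mathcal N(0,\theta^2/4+5/2)$. In particular $\hat\theta_b\pto\theta$, so $b\hat Q^2\hat\sigma_b^2\pto\E[N_g^2\eta_g^2]=5/2$. Taking the ratio proves (a).

(b) Let $n_j=4^{2^j}$ and $P(N_g=n_j)=n_j^{-3/2}$ for $j\ge1$, with the remaining mass at $1$. The mean is finite. Along $G=n_j^{5/4}$, all sizes are at most $n_{j-1}=n_j^{1/2}$ with probability tending to one. Hence $T_G\dto\mathcal N(0,1)$ along this sequence.

Along $G=n_j^{3/2}$, the event that exactly one cluster has size $n_j$ and none is larger has probability tending to $e^{-1}$. Also
\[
\E\sum_gN_g^2\mathbf 1(N_g<n_j)=O(n_j^{7/4})=o(n_j^2).
\]
So $|T_G|=1+o_p(1)$ on that event, which rules out a normal limit. \qed

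\subsection{Proof of Theorem \ref{thm:sub}}\label{pf:sub}

\noindent{\bf Step 1: $\hat b\pto\infty$.}
For $\epsilon,\eta>0$,
\[
P(\hat\sigma>\epsilon)\le P(|\hat\delta-\delta|>\epsilon\eta)+P(|T_G|\le\eta).
\]
Since $J$ is continuous, $\hat\sigma\pto0$. Also $P(\hat\sigma=0)\le P(T_G=0)\to0$.

Fix a power of two, $b$. The expectation of the left side of \eqref{eq:guard} is at most
\[
P(0<\hat\sigma_b^*\le\eta)+P(\hat\sigma\log b>\eta).
\]
The subsample is unconditionally i.i.d., so the first term does not depend on $G$, and it vanishes as $\eta\downarrow0$. The second vanishes as $G\to\infty$. By Markov's inequality, $b$ satisfies \eqref{eq:guard} with probability tending to one.

\medskip\noindent{\bf Step 2: centering at $\delta$.}
Let $L_b(t)=P^*\{(\hat\delta_b^*-\delta)/\hat\sigma_b^*\le t\}$. This is a U-statistic of order $b$ with an indicator kernel and mean $J_b(t)=P(T_b\le t)$. Since $\sum_{b\in\mathcal B}b\le3\bar b$, Lemma \ref{l:hoeff} gives
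\[
\E\max_{b\in\mathcal B}|L_b(t)-J_b(t)|^2\le3\bar b/(4G)\to0 .
\]
With Step 1, $L_{\hat b}(t)\pto J(t)$ for every $t$.

\medskip\noindent{\bf Step 3: centering at $\hat\delta$.}
Suppose $\hat\sigma>0$. The ratios defining $L_b$ and $\hat L_b$ agree if $\hat\sigma_b^*=0$. They differ by at most $|T_G|/\log b$ if $\hat\sigma_b^*>\hat\sigma\log b$. Since $|T_G|/\log\hat b\pto0$, rule \eqref{eq:guard} gives, for each $\eta>0$ and with probability tending to one,
\[
L_{\hat b}(t-\eta)-1/\log\hat b\le\hat L_{\hat b}(t)\le L_{\hat b}(t+\eta)+1/\log\hat b .
\]
Hence $\hat L_{\hat b}(t)\pto J(t)$, and Lemma \ref{l:quant} applies.

Drawing with replacement changes each $P^*$-probability by at most $\bar b^2/G$, which bounds the chance of a repeated index. The three steps are unaffected if this bound vanishes. \qed

\subsection{Proofs of Theorem \ref{thm:sp} and Corollary \ref{cor}}\label{pf:sp}

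Put $p_g=N_g/N$ and $q_g=N_g^\gamma/(N\tau_G)$. The sequences $(p_g)$ and $(q_g^2)$ are nonincreasing and sum to one, and $p_g\le q_g$. Using $\sum_gN_g^2\le N_1N$, we get
\begin{equation}\label{eq:weights}
\max(p_g,q_g^2)\le\min(1/g,1/\nu).
\end{equation}
We apply the next lemma to both the sample and the bootstrap. Let $\phi_K(x)=(\|x\|-K)_+^2$.

\begin{lemma}\label{l:series}
Suppose $p_j\to p_j^0$ and $q_j\to q_j^0$ for each $j$. For each $G$, let $(B_g,x_g)_{g\le G}$ be independent matrix--vector pairs. Let $\mu$ be a law with finite second moments. Assume:
\begin{enumerate}[(a)]
\item if $q_j^0>0$, the law of $(B_j,x_j)$ tends to $\mu$ weakly and with second moments;
\item $\sum_gp_g\E\|B_g\|^2=O(1)$ and $\lim_{K\to\infty}\limsup_G\sum_gq_g^2\E\phi_K(x_g)=0$;
\item $\sum_gp_g\E B_g\to Q$ and $\sum_gq_g^2\Var(x_g)\to\Sigma$.
\end{enumerate}
Then $\big(\sum_gp_gB_g,\ \sum_gq_g(x_g-\E x_g)\big)\dto(M_0,W_0)$, where
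\[
M_0=\sum_jp_j^0A_j^0+Q_0,\qquad W_0=\sum_jq_j^0(\xi_j^0-\E\xi_j^0)+\zeta .
\]
Here $(A_j^0,\xi_j^0)$ are i.i.d.\ with law $\mu$, $\zeta\sim\mathcal N(0,\Sigma_0)$ is independent of them, $Q_0=Q-\sum_jp_j^0\E A_j^0$, and $\Sigma_0=\Sigma-\sum_j(q_j^0)^2\Var(\xi_j^0)$.
\end{lemma}

\begin{proof}
By (b), a fixed term with $q_j^0=0$ vanishes in mean square. So, for fixed $m$, the sums over $g\le m$ converge jointly in law, with their first two moments, to the partial sums of the two series. Both series converge in $L^2$. By a diagonal argument, there is $m_G\to\infty$ such that the sums over $g\le m_G$ converge in the same sense to the full series.

The remaining sums are independent of these. The first has mean tending to $Q_0$ and variance $O(1/m_G)$. The second has variance tending to $\Sigma_0$ and weights $q_g\le m_G^{-1/2}$. With $y=x-\E x$, the triangle and Jensen inequalities give
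\[
\E[\|y\|^2\mathbf 1(\|y\|>4K)]\le4\E\phi_{2K}(y)\le16\E\phi_K(x).
\]
So (b) implies Lindeberg's condition, and the second remaining sum tends in law to $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sp}]
Let $\lambda_G=\theta_G-\beta$ and
\[
\xi_g=Z_g-A_g\lambda_G=N_g^{-\gamma}(C_g-H_g\theta_G).
\]
By Assumption \ref{a:within}(i)--(ii), $\E_nA\succeq cI$ for all $n$ and some $c>0$. Hence $\lambda_G$ is bounded, and it is zero if $\gamma=1/2$. Next, $\Var_n(Z-A\lambda)\succeq\E_nV$ for every $n\le\infty$, and the left side converges as $n\to\infty$, uniformly over bounded $\lambda$. So we may also take $\Var(\xi_g)\succeq cI$.

The definition of $\theta_G$ gives $\sum_gq_g\E\xi_g=0$. Therefore, whenever $M$ is invertible,
\[
\hat\theta-\theta_G=\tau_GM^{-1}W,\qquad M=\sum_gp_gA_g,\qquad W=\sum_gq_g(\xi_g-\E\xi_g).
\]

It suffices to prove the theorem along a further subsequence of any given subsequence. We may thus assume that all $p_j$ and $q_j$ converge, that $\lambda_G\to\lambda$, and that condition (c) of Lemma \ref{l:series} holds for $(A_g,\xi_g)$. We may also assume one of two cases:
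\[
\text{(I) } k\to\infty;\qquad\qquad\text{(II) $k$ is constant and }\nu\to\infty .
\]
Let $\mu$ be the law of $(A,Z-A\lambda)$ under $P_\infty$.

\medskip\noindent{\bf Step 1: the sampling law.}
If $q_j^0>0$, then $N_j^\gamma\ge q_j\sqrt G\to\infty$. Assumption \ref{a:within}(i) now gives conditions (a) and (b) of Lemma \ref{l:series}, so $(M,W)\dto(M_0,W_0)$. The lower bounds above imply
\[
Q_0\succeq c\Big(1-\sum_jp_j^0\Big)I,\qquad \Sigma_0\succeq c\Big(1-\sum_j(q_j^0)^2\Big)I .
\]

We claim that $M_0$ is positive definite almost surely. This is clear if $\sum_jp_j^0<1$. Otherwise $p_1^0>0$, and by \eqref{eq:weights} Assumption \ref{a:rank}(a) or (b) holds. Under (a), $A_1^0$ is positive definite. Under (b), every $p_j^0$ is positive, and some partial sum of the $A_j^0$ is positive definite by the strong law.

We also claim that $R_0=r'M_0^{-1}W_0$ has a continuous CDF. Condition on all the $A_j^0$, which fixes $u=M_0^{-1}r\ne0$. If $\sum_j(q_j^0)^2<1$, then $u'\zeta$ is atomless. Otherwise, the preceding argument applied to $V_j=\Var(\xi_j^0\mid A_j^0)$ gives an index $j$ with $q_j^0>0$ and $u'V_ju>0$. Then $u'\xi_j^0$ is conditionally atomless by Assumption \ref{a:within}(ii). In either case $u'W_0$ has a conditionally independent atomless summand, which proves the claim.

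We conclude that $\hat\theta-\theta_G=O_p(\tau_G)$ and $(\hat\delta-\delta_G)/\tau_G\dto R_0$.

\medskip\noindent{\bf Step 2: a law of large numbers for the strata.}
By the definition of $k$, $N_g\ge\sqrt k$ for $g\le k$ and $N_g\le\sqrt k$ for $g>k$. Let $\omega_g$ denote either $p_g$ or $q_g^2$, and let a bar denote the average over the stratum of $g$. By \eqref{eq:weights},
\[
\max_g\bar\omega_g\le\epsilon_G:=1/\max(k,\nu)\to0 .
\]
Let $f$ be continuous with at most quadratic growth, and write $f_g=f(A_g,\xi_g)$. We claim that
\begin{equation}\label{eq:lln}
\sum_g\omega_g\E^*f_{h(g)}=\sum_g\bar\omega_gf_g=\sum_g\omega_g\E f_g+o_p(1).
\end{equation}
The first equality is an identity. The $f_g$ are independent and uniformly integrable, so truncation and Chebyshev's inequality give $\sum_g\bar\omega_g(f_g-\E f_g)\pto0$.

It remains to bound $\sum_g(\bar\omega_g-\omega_g)\E f_g$. Only $g\le k$ contribute. Their coefficients sum to zero and have total absolute value at most two. In case (I), $\max_{g\le k}|\E f_g-\int f\,d\mu|\to0$. In case (II), the top stratum has weight at most $k/\nu\to0$. This proves \eqref{eq:lln}. In case (I), the same argument gives
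\begin{equation}\label{eq:top}
k^{-1}\sum_{g\le k}f_g\pto\int f\,d\mu .
\end{equation}

\medskip\noindent{\bf Step 3: the bootstrap with $\gamma$ and $\theta_G$ known.}
Define
\[
M^*=\sum_gp_gA_{h(g)},\qquad W^\circ=\sum_gq_g(\xi_{h(g)}-\bar\xi_g).
\]
We first show that $\sum_gq_g^2\E\|\bar\xi_g-\E\xi_g\|^2\to0$. Each lower stratum consists of i.i.d.\ clusters and contributes $O(\epsilon_G)$. There are at most $\sqrt k$ of them, and $\sqrt k\,\epsilon_G\le\sqrt{\epsilon_G}$. In the top stratum, $\max_{g\le k}\E\|\bar\xi_g-\E\xi_g\|^2\to0$ in case (I), and the total weight vanishes in case (II).

Together with \eqref{eq:lln} and the Cauchy--Schwarz inequality, this yields
\[
\sum_gq_g^2\Var^*(\xi_{h(g)})=\sum_gq_g^2\big\{\E^*[\xi_{h(g)}\xi_{h(g)}']-\bar\xi_g\bar\xi_g'\big\}\pto\Sigma .
\]
Place all rows on one probability space. Along a further subsequence, this convergence and countably many instances of \eqref{eq:lln} and \eqref{eq:top} hold almost surely.

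We now check Lemma \ref{l:series} for $(A_{h(g)},\xi_{h(g)})$ under $P^*$. Conditions (b) and (c) follow from the last display and from \eqref{eq:lln} applied to the entries of $A$, to $\|A\|^2$, and to $\phi_K(\xi)$ for integer $K$. If some $q_j^0>0$, then $\nu$ is bounded, so case (I) holds and $j\le k$ eventually. Condition (a) then follows from \eqref{eq:top}, applied to a countable convergence-determining class and to the second moments. Hence, almost surely, $(M^*,W^\circ)\dto(M_0,W_0)$ under $P^*$, with the same limit as in Step 1.

\medskip\noindent{\bf Step 4: estimating $\gamma$ and $\theta_G$.}
We have $\Delta^*/\tau_G=r'(M^*)^{-1}W^*$, where $W^*=(N\tau_G)^{-1}\sum_g(S_g^*-\E^*S_g^*)$. We show that $\E^*\|W^*-W^\circ\|^2\pto0$. Put $e=\tilde\theta-\theta_G$.

The weighted estimator in Algorithm \ref{alg:sp}(ii) is consistent for either value of $\gamma$. Indeed, with probability tending to one its error is
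\[
\Big(\sum_g\bar p_gA_g\Big)^{-1}\sum_g\bar p_gN_g^{\gamma-1}\xi_g .
\]
The first factor tends to $Q^{-1}$ by \eqref{eq:lln}. If $\gamma=1$, the second is $o_p(1)$ by \eqref{eq:lln}, because $\sum_gp_g\E\xi_g=0$. If $\gamma=1/2$, it has mean zero and variance $O(\epsilon_G)$.

If $\hat\gamma=\gamma$, or if $g>k$, then
\[
S_g^*=N_g^\gamma(\xi_h-N_h^{1-\gamma}A_he),\qquad h=h(g).
\]
By independence of the donors, any set of strata on which this identity holds contributes to $\E^*\|W^*-W^\circ\|^2$ at most
\begin{equation}\label{eq:err}
\|e\|^2\sum_g\overline{q_g^2}\,N_g^{2-2\gamma}\|A_g\|^2,
\end{equation}
where the sum is over those strata.

\emph{Case (I).} Let $D=k^{-1}\sum_{g\le k}\|\hat S_g/N_g\|^2$. If $\gamma=1$, then
\[
D\ge\min_t\frac1k\sum_{g\le k}\|Z_g-A_gt\|^2\pto\min_t\E_\infty\|Z-At\|^2\ge\operatorname{tr}\E_\infty V>0 .
\]
The minimum converges because the coefficients of the quadratic converge by \eqref{eq:top} and $\E_\infty A^2$ is positive definite. So $P(\hat\gamma=1)\to1$, and \eqref{eq:err} is $o_p(1)O_p(1)$.

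If $\gamma=1/2$, then $\hat\theta-\beta=O_p(N^{-1/2})$ and $\hat S_g/N_g=N_g^{-1/2}Z_g-A_g(\hat\theta-\beta)$. Hence $D=O_p(k^{-1/2})$ and $P(\hat\gamma=1/2)\to1$. Now \eqref{eq:err} is $O_p(1/N)O_p(\epsilon_GN)=o_p(1)$.

\emph{Case (II).} Here $\hat\gamma$ may be wrong. However, $\tau_G^2\le p_1\le1/\nu$, so both candidates for $\tilde\theta$ are consistent and $e\pto0$. The lower strata have bounded sizes, and \eqref{eq:err} is $o_p(1)$ for them. For $g\le k$, any donor, and either value of $\hat\gamma$,
\[
\|S_g^*\|+\|N_g^\gamma\xi_{h(g)}\|\le2N_1\max_{h\le k}(\|\xi_h\|+\|A_h\|\|e\|)=O_p(N_1).
\]
From $\nu N_1^2=\sum_gN_g^2\le kN_1^2+kG$ we get $N_1=o(\sqrt G)$, while $N\tau_G\ge\sqrt G$. So these $k$ terms are negligible in both $W^*$ and $W^\circ$.

In both cases $P^*(\Delta^*/\tau_G\le t)\pto P(R_0\le t)$ for every $t$. Step 1 and Lemma \ref{l:quant} give all three conclusions.
\end{proof}

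\begin{proof}[Proof of Corollary \ref{cor}]
If the sizes are bounded by $m$, then $\nu\ge G/m^2$. Otherwise, for each $j$, almost surely at least $j$ clusters eventually have size at least $j$, so $k\to\infty$. Hence $P(k+\nu\ge l_G)\to1$ for some constants $l_G\to\infty$.

Under Assumption \ref{a:rank}(a), Theorem \ref{thm:sp} holds along every sequence of size vectors with $k+\nu\ge l_G$. It therefore holds uniformly over them, which proves the claim. Under (c) in probability, use a set $\{\nu\ge l_G\}$ instead. Under (b) in probability, fix $\eta>0$ and choose $K_j$ with $P(N_1/N_j>K_j)\le\eta2^{-j}$ for all $G\ge j$. Apply the same argument to the size vectors that also satisfy $N_1/N_j\le K_j$ for all $j\le G$, and let $\eta\downarrow0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:prim}}\label{pf:prim}

(a) The Marcinkiewicz--Zygmund law, or Chebyshev's inequality for exponent two, gives $\sum_g(H_g-Q)=O_p(G^{1/m_1})$ and $\sum_gS_g=O_p(G^{1/m_2})$. Since $\ell^2$ norms are bounded by $\ell^m$ norms for $m\le2$, the same orders hold for $(\sum_g\|H_g\|^2)^{1/2}$ and $(\sum_g\|S_g\|^2)^{1/2}$, respectively. The law of large numbers gives consistency.

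Let $v=Q^{-1}r$ and $\hat v=\hat Q^{-1}r$. Then $\hat v-v=O_p(G^{1/m_1-1})$ and $\hat\theta-\theta=O_p(G^{1/m_2-1})$. Also
\[
\hat v'\hat S_g-v'S_g=(\hat v-v)'S_g-\hat v'H_g(\hat\theta-\theta).
\]
With $\rho=1/m_1+1/m_2-1<1/\alpha$, the triangle inequality gives
\[
G(\hat\delta-\delta)=\sum_gv'S_g+O_p(G^\rho),\qquad G\hat\sigma=\Big\{\sum_g(v'S_g)^2\Big\}^{1/2}+O_p(G^\rho).
\]
Lemma \ref{l:sn} now gives Assumption \ref{a:iid}, since $G^\rho=o(s_G)$.

Moreover, $G\hat\sigma/s_G$ has a strictly positive limit in law, and $s_G/G$ is regularly varying with negative index. So $(s_G/G)/(s_{\bar b}/\bar b)\to0$, and $(\hat\delta-\delta)/\hat\sigma^*_{\bar b}\pto0$. Step 2 of Appendix \ref{pf:sub} then gives the claim for $\bar b$.

(b) We may take $\beta=\theta$ in Assumption \ref{a:within}, so that $\E_nZ=0$ for all $n\le\infty$. Order the sizes. By Lemma \ref{l:order} and the bound
\[
G^{-2}\E\sum_gN_g^2\mathbf 1(N_g\le\eta G)=O(\eta),
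\]
the sequence $(N_j/(cG))_j$, padded with zeros, converges in law in $\ell^2$ to $(x_j)=(1/\Gamma_j)$. Also $G/N\to0$ almost surely, because $\E N_g=\infty$. By Skorokhod's representation and dominated convergence, we may argue conditionally on sizes for which both limits hold.

Then $p_1\to0$, and clusters of size at most $m$ have total share at most $mG/N\to0$. Hence $M=\sum_gp_gA_g\pto\E_\infty A$ and $\hat\theta-\theta=O_p(G/N)=o_p(1)$. With probability tending to one,
\[
T_G=\frac{r'M^{-1}\sum_gq_gZ_g}{\big[\sum_gq_g^2\{r'M^{-1}(Z_g-A_g(\hat\theta-\theta))\}^2\big]^{1/2}} .
\]
Let $v=(\E_\infty A)^{-1}r$. Since $\sum_gq_g^2\E(\|A_g\|^2+\|Z_g\|^2)$ is bounded, replacing $M^{-1}r$ by $v$ and $\hat\theta$ by $\theta$ changes the numerator and denominator by $o_p(1)$. The terms with $g>m$ then contribute $O(\sum_{g>m}q_g^2)$ in mean square, and $(q_j)\to x/\|x\|$ in $\ell^2$. Therefore
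\[
T_G\dto\sum_jx_jv'Z_j^0\Big/\Big\{\sum_jx_j^2(v'Z_j^0)^2\Big\}^{1/2},
\]
with $(A_j^0,Z_j^0)$ i.i.d.\ from $P_\infty$.

Given the $A_j^0$, infinitely many $v'Z_j^0$ are atomless, by Assumption \ref{a:within}(ii). Choose one such term and condition on all the others. The ratio then has the form $(y+c_1)/(y^2+c_2)^{1/2}$, with $y$ atomless and $c_2>0$. Its derivative has the sign of $c_2-c_1y$, so it takes each value at most twice. The limit law is therefore continuous, and so is its mixture over $(x_j)$. \qed

\subsection{Proof of Theorem \ref{thm:nec}}\label{pf:nec}

Along a subsequence, $k\le m$ and $\nu\le m$ for some integer $m$. Then at most $m$ clusters have size above $m$. Also $N_1^2\ge G/m\to\infty$, and $\tau_G\le\sqrt m\,N_1/N$ for $\gamma=1$.

Let $P^0$ be model \eqref{eq:toy}, and fix $\epsilon\in(0,1)$. Define $P^\pm$ by changing the law of $\eta_g$, in clusters of size above $m$ only, to
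\[
(1-\epsilon)\,\mathcal N(0,1)+\epsilon\,\mathcal N(\pm L\sqrt m/\epsilon,\,1).
\]
These models do not depend on $G$, and they satisfy Assumptions \ref{a:within} and \ref{a:rank}(a). Along the subsequence, their sample laws are within $m\epsilon$ of $P^0$ in total variation. For large $G$, their targets satisfy
\[
\pm(\delta_G^\pm-\theta)\ge L\sqrt m\,N_1/N\ge L\tau_G .
\]
So, under $P^0$, the interval $I_G$ contains both $\delta_G^+$ and $\delta_G^-$ with probability at least $1-2a-2m\epsilon-o(1)$. Its length is then at least $2L\tau_G$. Let $\epsilon\downarrow0$. \qed

\section{Auxiliary Lemmas from the Literature}

\begin{lemma}[Hoeffding, 1948]\label{l:hoeff}
A U-statistic of order $b$ in $G$ i.i.d.\ observations, whose symmetric kernel has variance $s^2$, has variance at most $bs^2/G$.
\end{lemma}

\begin{lemma}[Logan et al., 1973; LePage et al., 1981; Gin\'e et al., 1997]\label{l:sn}
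Let $y_g$ be i.i.d.\ with mean zero and attracted to a nondegenerate stable law of index $\alpha\in(1,2]$. There is a sequence $s_G$, regularly varying with index $1/\alpha$, such that $s_G^{-2}\sum_gy_g^2$ converges in law to a strictly positive variable. The ratio $\sum_gy_g/(\sum_gy_g^2)^{1/2}$ converges to a continuous law.
\end{lemma}

\begin{lemma}[LePage et al., 1981; Resnick, 1987]\label{l:order}
Let the sizes be i.i.d.\ with a tail that is regularly varying of index $-\alpha<0$, and let $GP(N_g>c_G)\to1$. For each $m$, the $m$ largest sizes divided by $c_G$ converge jointly in law to $(\Gamma_j^{-1/\alpha})_{j\le m}$, where the $\Gamma_j$ are the arrival times of a unit-rate Poisson process.
\end{lemma}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.

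Bertail, P., D. N. Politis and J. P. Romano (1999). On subsampling estimators with unknown rate of convergence. \emph{J. Amer. Statist. Assoc.} 94.

Bickel, P. J. and D. A. Freedman (1981). Some asymptotic theory for the bootstrap. \emph{Ann. Statist.} 9.

Bickel, P. J. and D. A. Freedman (1984). Asymptotic normality and the bootstrap in stratified sampling. \emph{Ann. Statist.} 12.

Cavaliere, G. and I. Georgiev (2020). Inference under random limit bootstrap measures. \emph{Econometrica} 88.

Chen, X., J. W. Kiesel and J. R. Woody (2026). Studentized inference in randomized experiments when a few units dominate the outcome variation. arXiv:2611.03561.

Chiang, H. D., Y. Sasaki and Y. Wang (2025). Genuinely robust inference for clustered data. arXiv:2308.10138, version dated September 22, 2025. First posted in August 2023; size-adjusted reweighting appears in v6.

Conley, T. G. and C. R. Taber (2011). Inference with ``difference in differences'' with a small number of policy changes. \emph{Rev. Econ. Statist.} 93.

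Djogbenou, A. A., J. G. MacKinnon and M. \O. Nielsen (2019). Asymptotic theory and wild bootstrap inference with clustered errors. \emph{J. Econometrics} 212.

Dong, H., T. Otsu and L. Taylor (2024). Inference in the presence of unknown rates. \emph{Econometric Rev.}, doi:10.1080/07474938.2024.2434189.

Egger, P. H., T. Ji and Y. Wang (2026). The log of gravity under heavy tails: why standard inference fails and how to fix it. arXiv:2609.18750.

Ferman, B. and C. Pinto (2019). Inference in differences-in-differences with few treated groups and heteroskedasticity. \emph{Rev. Econ. Statist.} 101.

Gabaix, X. (1999). Zipf's law for cities: an explanation. \emph{Quart. J. Econ.} 114.

Gin\'e, E., F. G\"otze and D. M. Mason (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.} 25.

Hansen, B. E. and S. Lee (2019). Asymptotic theory for clustered samples. \emph{J. Econometrics} 210.

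Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19.

Kallenberg, O. (1973). Canonical representations and convergence criteria for processes with interchangeable increments. \emph{Z. Wahrsch. verw. Gebiete} 27.

Kojevnikov, D. and K. Song (2023). Some impossibility results for inference with cluster dependence with large clusters. \emph{J. Econometrics} 237.

LePage, R., M. Woodroofe and J. Zinn (1981). Convergence to a stable distribution via order statistics. \emph{Ann. Probab.} 9.

Logan, B. F., C. L. Mallows, S. O. Rice and L. A. Shepp (1973). Limit distributions of self-normalized sums. \emph{Ann. Probab.} 1.

Politis, D. N. and J. P. Romano (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22.

Politis, D. N., J. P. Romano and M. Wolf (2001). On the asymptotic theory of subsampling. \emph{Statist. Sinica} 11.

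Resnick, S. I. (1987). \emph{Extreme Values, Regular Variation, and Point Processes}. Springer.

Romano, J. P. and M. Wolf (1999). Subsampling inference for the mean in the heavy-tailed case. \emph{Metrika} 50.

Yomakou, A. M., A. Taamouti and E. S. Tsyawo (2026). Z-estimation under unignorably large clusters. arXiv:2611.10925.

\endgroup
\end{document}
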